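# Optimal Fast Bounds for Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth base losses, the known fast bounds of multi-label learning compare the risk with a multiple of the empirical risk. They leave a remainder of order $1/n$ times three or four logarithms, and their optimality has been left open. We determine this remainder up to universal constants for Hamming, Ranking and Subset loss over norm-bounded kernel classes. It contains a single logarithm. Our upper and lower bounds match in the number of examples, the number of labels, the norm, the confidence level and the multiplier of the empirical risk, so they also give the optimal $1/\sqrt n$ bounds. The base loss need not be convex. The main tool is a local vector-contraction inequality for maxima, derived from a multiscale partition lemma for random vectors. When the weights of each label are constrained separately, we show that the label-free rates previously stated for Ranking and Subset loss fail, and we give the correct rates. We also obtain a fast bound for Macro-Averaged AUC.

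## 1. Introduction

A multi-label predictor scores $c$ labels at once. It is usually evaluated by applying a base loss to single labels or to pairs of labels, and then taking an average or a maximum. A generalization theory should say how the number of examples $n$, the number of labels and the aggregation rule interact.

Zhang & Zhang (2025) studied this question for smooth base losses. Their main result, Theorem 5.5, states that for Hamming, Subset and Ranking loss, with high probability, every predictor in a norm-bounded class satisfies
$$R(\boldsymbol f)\le 2\widehat R_D(\boldsymbol f)+O\Big(\frac{\log^2(nc)\log^2 n}{n}\Big).\tag{1}$$
They leave lower bounds to future work. Three questions remain: 1) how many of the logarithms are necessary, 2) what it costs to replace the multiplier $2$ by $1+\eta$, and 3) whether the three metrics really depend on $c$ in the same way. This paper answers all three. Our contributions are:

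- We prove a local vector-contraction inequality for maxima of smooth losses. It gives bounds with one logarithm for all three metrics and every $\eta\in(0,1]$ (Theorem 4.6).
- We prove matching lower bounds (Theorem 5.1). Under a separate norm constraint for each label, the optimal remainders at $\eta=1$ are
$$\frac{\ln n}{n}\ \text{(Hamming)},\qquad \frac{c}{kn}\ln\frac{kn}{c}\ \text{(Ranking)},\qquad \frac{c\ln n}{n}\ \text{(Subset)},$$
where each example has at least $k$ relevant and $k$ irrelevant labels. For the last two metrics, (1) therefore needs a joint norm constraint. Under that constraint we reduce its remainder to $O(\ln(nc)/n)$.
- We derive a fast bound for Macro-Averaged AUC, governed by the harmonic mean of the minority class sizes (Theorem 6.1).

## 2. Related Work

Wu & Zhu (2020) and Wu et al. (2021) proved multi-label bounds of order $1/\sqrt n$ for Lipschitz losses. Lei et al. (2019) and Foster & Rakhlin (2019) handled $\ell_\infty$ Lipschitz losses through covering numbers, at the price of logarithms of $n$. Fast bounds for smooth losses go back to Srebro et al. (2010), whose scalar remainder carries $\log^3 n$. Reeve & Kabán (2020) extended this to vector-valued classes. For our three metrics their theorem gives $\log^3(nc)/n$ under a joint constraint and $c\log^3(nc)/n$ under separate constraints. Their theorem and (1) are the closest earlier results.

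Sharper estimates are known in special cases. Rudelson (1999) treats squares of linear forms, Zhou et al. (2023) treat Gaussian features, and Larsen & Schalburg (2025) give tight margin bounds for a single halfspace. For maxima of squared linear forms, the chaining arguments of Lee (2023) and Jambulapati et al. (2023) give a product of two logarithms, where Lemma 4.4 has a sum.

Our proofs build on several known ideas. Splitting a measure into concentrated pieces at a controlled entropy cost appears in Austin (2018) and Eldan (2020). Burstein et al. (2026) use one potential to pay for approximations at all scales, in their work on restricted isometries. Our inverse-matrix potential is of the kind used in online ridge regression (Azoury & Warmuth, 2001). We also use chaining with information measures (Asadi et al., 2018), offset complexities (Liang et al., 2015) and a variant of min-wise sampling (Broder, 1997). The lower bounds adapt the undersampling argument of Grønlund et al. (2020), and their $\ln c$ term parallels Eisenstat & Angluin (2007). To our knowledge, the simultaneous control of all scales in Lemma 4.3(b) is new.

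## 3. Preliminaries

Let $D=\{(x_i,\boldsymbol y_i)\}_{i\le n}$ be an i.i.d. sample from a distribution on $\mathcal X\times\{-1,+1\}^c$. We write $[n]=\{1,\dots,n\}$ and $\|z\|_K^2=z^\top Kz$. The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 3.1. Multi-Label Learning

Each label $j$ has a fixed feature map $\phi_j$ into a separable Hilbert space, with $\|\phi_j(x)\|\le A$. For $2\le p\le\infty$ let
$$\mathcal F_p=\Big\{\boldsymbol f=(f_1,\dots,f_c):\ f_j=\langle w_j,\phi_j(\cdot)\rangle,\ \big\|(\|w_1\|,\dots,\|w_c\|)\big\|_p\le\Lambda\Big\}.$$
The case $p=2$ is the joint constraint. The case $p=\infty$ is the decoupled class of Zhang & Zhang (2025). Put $B=\Lambda A$ and $\bar B=Bc^{-1/p}$. On $\mathcal F_p$ we have $|f_j|\le B$, and the power mean inequality gives
$$\frac{A^2}{c}\sum_{j}\|w_j\|^2\le\bar B^2.\tag{2}$$
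For a loss $\ell$, the risk is $R(\boldsymbol f)=\mathbb E\,\ell(\boldsymbol f(x),\boldsymbol y)$, and $\widehat R_D(\boldsymbol f)$ is the corresponding average over $D$.

### 3.2. Related Evaluation Metrics

Let $\ell_b$ be the base loss, and let $Y^+$ and $Y^-$ be the sets of relevant and irrelevant labels. For Ranking loss we assume $\min\{|Y^+|,|Y^-|\}\ge k$ for an integer $1\le k\le c/2$. The value $k=1$ is valid whenever this loss is defined. Each metric enters our bounds through two numbers, $V$ and $m$.

| Metric | $\ell(\boldsymbol f(x),\boldsymbol y)$ | $V$ | $m$ |
|---|---|---|---|
| Hamming | $\frac1c\sum_j\ell_b(f_j(x),y_j)$ | $\bar B^2$ | $1$ |
| Ranking | $\frac1{\lvert Y^+\rvert\lvert Y^-\rvert}\sum_{j\in Y^+}\sum_{j'\in Y^-}\ell_b(f_j(x)-f_{j'}(x))$ | $c\bar B^2/k$ | $1$ |
| Subset | $\max_j\ell_b(f_j(x),y_j)$ | $c\bar B^2$ | $c$ |

### 3.3. Related Complexity Measures

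Let $\epsilon$ be uniform on $\{-1,+1\}^n$. The local Rademacher complexity at level $r$ is
$$\hat\Re_D(\mathcal L^r)=\mathbb E_\epsilon\sup_{\boldsymbol f\in\mathcal F_p:\ \widehat R_D(\boldsymbol f)\le r}\ \frac1n\sum_i\epsilon_i\,\ell(\boldsymbol f(x_i),\boldsymbol y_i).$$
The entropy of a partition $\mathcal A$ of $\{-1,+1\}^n$ is $H(\mathcal A)=\sum_{E\in\mathcal A}\mathbb P(E)\ln(1/\mathbb P(E))$. Given partitions $\mathcal A_h$, we write $\mathbb E_h$, $\mathbb P_h$ and $\mathrm{Var}_h$ for conditioning on $\mathcal A_h$.

## 4. Sharp Bounds for Smooth Base Losses

We state the assumptions, then the partition lemma and the contraction inequalities that follow from it, and finally the generalization bounds. All proofs are in the appendix.

**Assumption 4.1.** As a function of its real argument, $\ell_b$ is nonnegative on $\mathbb R$ and has a $\gamma$-Lipschitz derivative.

**Assumption 4.2.** $\ell_b\le M$ on $[-B,B]$, or on $[-2B,2B]$ when it is applied to a difference of scores.

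**Lemma 4.3** (Multiscale partitions). *Let $W=W(\epsilon)$ take values in a Hilbert space. There are scales $\sigma_h=2^{-h}\sigma_0>0$ and successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ such that $\mathcal A_0$ is trivial, $W$ is $\mathcal A_h$-measurable for large $h$, and:*

*(a) $\sum_{h\ge0}\sigma_h^2H(\mathcal A_{h+1})\le16\,\mathbb E\|W\|^2$;*

*(b) for a universal constant $C_0$ and every fixed $u$ with $\|u\|\le1$,*
$$Q(u):=\sum_{h\ge0}\frac{\langle u,W-\mathbb E_hW\rangle^2+\mathrm{Var}_h\langle u,W\rangle}{\sigma_h^2}\quad\text{satisfies}\quad\mathbb E\,e^{Q(u)/C_0}\le C_0.$$

Part (b) bounds the sum over all scales at once. A union bound over directions is then needed only once, which is what removes the extra logarithms.

**Lemma 4.4** (Local contraction for maxima). *For $i\in[n]$ and $j\in[m]$, let $\|u_{ij}\|\le1$ and let $g_{ij}:\mathbb R\to[0,1]$ be $1$-Lipschitz. Put $L_i(W)=\max_jg_{ij}(\langle W,u_{ij}\rangle)^2$. If $W=W(\epsilon)$ satisfies $\mathbb E\|W\|^2\le v$ and $\frac1n\sum_i\mathbb EL_i(W)\le r$ with $0<r\le1$, then*
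$$\mathbb E\sum_i\epsilon_iL_i(W)\le C\sqrt{nvr\ln(em/r)}.$$

**Lemma 4.5.** *Let Assumptions 4.1 and 4.2 hold, and fix one of the three metrics, a sample $D$ and $0<r\le M$. Every map $\epsilon\mapsto\boldsymbol f_\epsilon\in\mathcal F_p$ with $\mathbb E_\epsilon\widehat R_D(\boldsymbol f_\epsilon)\le r$ satisfies*
$$\mathbb E_\epsilon\frac1n\sum_i\epsilon_i\,\ell(\boldsymbol f_\epsilon(x_i),\boldsymbol y_i)\le C\sqrt{\frac{\gamma Vr}{n}\ln\frac{emM}{r}}.$$
*In particular, the right-hand side bounds $\hat\Re_D(\mathcal L^r)$.*

To state the main theorem, define
$$\Gamma(\eta)=\frac1{\eta n}\left[\gamma V\ln\Big(m\Big(e+\frac{\eta^2Mn}{\gamma V}\Big)\Big)+M\ln\frac1\delta\right],\qquad \eta_*=\sqrt{\frac{\gamma V\ln(em)+M\ln(1/\delta)}{Mn}}.$$

**Theorem 4.6.** *Let Assumptions 4.1 and 4.2 hold, and fix $\eta\in(0,1]$ and $\delta\in(0,1)$. For each of Hamming, Ranking and Subset loss, with probability at least $1-\delta$, every $\boldsymbol f\in\mathcal F_p$ satisfies*
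$$R(\boldsymbol f)\le(1+\eta)\widehat R_D(\boldsymbol f)+C\,\Gamma(\eta).$$

**Corollary 4.7.** *Under the same assumptions, with probability at least $1-\delta$, every $\boldsymbol f\in\mathcal F_p$ satisfies $R(\boldsymbol f)\le\widehat R_D(\boldsymbol f)+CM\eta_*$.*

*Remark* 4.8. For $\eta=1$ and fixed $\gamma,B,M,\delta$, the remainder in Theorem 4.6 has the following orders.

| Metric | $p=2$ | $p=\infty$ |
|---|---|---|
| Hamming | $\frac{\ln(cn)}{cn}+\frac1n$ | $\frac{\ln n}{n}$ |
| Ranking | $\frac{\ln(kn)}{kn}+\frac1n$ | $\frac{c}{kn}\ln\big(e+\frac{kn}{c}\big)$ |
| Subset | $\frac{\ln(cn)}{n}$ | $\frac{c\ln(c+n)}{n}$ |

The column $p=2$ and the Hamming row save at least three logarithms over (1). Every entry saves at least two logarithms over Reeve & Kabán (2020). For $p=\infty$, the Ranking entry saves a further factor $k$. Corollary 4.7 removes all logarithms of $n$ from the $1/\sqrt n$ bounds. For Hamming and Ranking loss it contains no logarithm of $c$ either.

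## 5. Matching Lower Bounds

Fix a metric and the parameters $n,c,k,p,A,\Lambda,\gamma,M,\delta$. Let $\Delta^*(\eta)$ be the infimum of the numbers $\Delta$ such that
$$\mathbb P\big(\forall\boldsymbol f\in\mathcal F_p:\ R(\boldsymbol f)\le(1+\eta)\widehat R_D(\boldsymbol f)+\Delta\big)\ge1-\delta$$
for all feature maps, base losses and distributions satisfying our assumptions. This is the best remainder that any theorem of this form can have.

**Theorem 5.1.** *There is a universal constant $C_1\ge1$ such that the following holds for each of the three metrics. Let $\delta\le1/4$, $C_1\eta_*\le1$ and $M\le10\gamma\bar B^2$; for $p=2$ the last condition may be weakened to $M\le10\gamma V$. Then*
$$\Delta^*(\eta)\asymp\begin{cases}\Gamma(\eta),&C_1\eta_*\le\eta\le1,\\ M\eta_*,&0\le\eta\le C_1\eta_*.\end{cases}$$

*Remark* 5.2. At the boundary $C_1\eta_*=1$, the remainder is already a constant fraction of the trivial bound $M$. For $p=\infty$ the condition on $M$ is mild: a loss that satisfies Assumption 4.1 and vanishes somewhere in $[-2B,2B]$ is at most $8\gamma B^2$ on that interval.

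*Remark* 5.3. Zhang & Zhang (2025) state (1) for $p=\infty$, and for Subset and Ranking loss this conflicts with Theorem 5.1. Their inequality (8) evaluates a supremum over $w_1,\dots,w_c$ as though these vectors were equal. The resulting estimate is valid for $p=2$, but for $p=\infty$ it can be too small by a factor of order $\sqrt c$.

The failure is visible with the squared loss. Let $c=2n$, let $x$ be uniform on $[c]$, let $Y^+=\{x\}$, and let $\phi_j(x)=(1,e_x)$. Take $w_j=(-1,2e_j)$ if $j$ occurs among the $x_i$, and $w_j=(-1,0)$ otherwise. Then $B=\sqrt{10}$. With base loss $(1-yt)^2$, the Subset loss has $\widehat R_D(\boldsymbol f)=0$ and $R(\boldsymbol f)\ge2$. With base loss $(1-t)^2$, the Ranking loss has $\widehat R_D(\boldsymbol f/2)=0$ and $R(\boldsymbol f/2)\ge1/2$. The remainder in (1), however, tends to zero.

## 6. Faster Bounds for Macro-Averaged AUC

Let $\pi_j=\mathbb P(y_j=+1)\in(0,1)$. Define $R_j(\boldsymbol f)=\mathbb E\,\ell_b(f_j(x)-f_j(x'))$, where $x$ and $x'$ are drawn independently given $y_j=+1$ and $y_j=-1$ respectively. Let $\widehat R_j$ be the average over all such pairs in $D$, or $0$ if there are none. In this section $R=\frac1c\sum_jR_j$ and $\widehat R_D=\frac1c\sum_j\widehat R_j$. Put
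$$n_j=n\min\{\pi_j,1-\pi_j\},\qquad n_*=\Big(\frac1c\sum_j\frac1{n_j}\Big)^{-1}.$$

**Theorem 6.1.** *Let Assumptions 4.1 and 4.2 hold, and fix $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\boldsymbol f\in\mathcal F_\infty$ satisfies*
$$R(\boldsymbol f)\le(1+\eta)\widehat R_D(\boldsymbol f)+\frac{C}{\eta n_*}\left[\gamma B^2\ln\Big(e+\frac{\eta^2Mn_*}{\gamma B^2}\Big)+M\ln\frac3\delta\right].$$

*Remark* 6.2. Theorem 6.7 of Zhang & Zhang (2025) has rate $\widetilde O((\min_jn_j)^{-1/2})$, and $n_*\ge\min_jn_j$. Shao & Wu (2025) obtain fast rates for Macro-AUC under spectral decay of the kernel, which Theorem 6.1 does not require.

## 7. Discussion

The metrics differ in how many weight vectors must change to raise the loss on one region of the input space. Hamming loss requires a constant fraction of all $c$, Ranking loss about $k$, and Subset loss only one. This explains the three values of $V$. For Subset loss, the freedom to choose that one label adds the term $\ln c$.

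Our lower bounds concern inequalities that hold uniformly over the class, in the worst case over losses, features and distributions. They do not exclude better rates for a particular algorithm. We claim no optimality outside the range of Theorem 5.1, or for Theorem 6.1. The feature maps are fixed before the sample is drawn, and we have not optimized the constants.

## 8. Conclusion

We have determined the optimal order of the uniform generalization bounds for Hamming, Ranking and Subset loss with smooth base losses, from the $1/\sqrt n$ regime to the fast regime. A natural next problem is to obtain equally sharp bounds when the feature maps are learned.

# A. Appendix

## A.1. Appendix Outline

Section A.2 collects the probabilistic tools. Section A.3 proves the upper bounds, Section A.4 the lower bounds, and Section A.5 the bound for Macro-Averaged AUC.

## A.2. Preliminaries

**Lemma A.1** (Maurey, 1991, Theorem 3, applied to the cube). *For convex $F:\mathbb R^n\to\mathbb R$, let $\tilde F(z)=\inf_{z'}\{F(z')+\|z-z'\|^2/16\}$. Then $\mathbb Ee^{\tilde F(\epsilon)}\,\mathbb Ee^{-F(\epsilon)}\le1$.*

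Take $F(z)=\sup_t\{\langle z,t\rangle-\beta_t\}$, with $t$ and $\beta_t$ bounded. Then $\tilde F(z)\ge\sup_t\{\langle z,t\rangle-4\|t\|^2-\beta_t\}$, so Jensen's inequality gives
$$\ln\mathbb E\exp\sup_t\{\langle\epsilon,t\rangle-4\|t\|^2-\beta_t\}\le\mathbb E\sup_t\{\langle\epsilon,t\rangle-\beta_t\}.\tag{3}$$

**Lemma A.2.** *Let the losses $\ell_i=\ell(\boldsymbol f(x_i),\boldsymbol y_i)$ lie in $[0,M]$, and let $\eta\in(0,1]$ and $\Omega\ge0$. Suppose that $\mathbb E_\epsilon\sup_{\boldsymbol f}\frac1n\sum_i(\epsilon_i-\eta/6)\ell_i\le\Omega$ for every sample. Then $Z=\sup_{\boldsymbol f}\{R(\boldsymbol f)-(1+\eta)\widehat R_D(\boldsymbol f)\}$ satisfies*
$$\mathbb E\exp\Big(\frac{\eta n}{72M}(Z-3\Omega)\Big)\le1.$$

*Proof.* Put $\mu=\eta/(2+\eta)\in[\eta/3,1/3]$ and $\lambda=\mu/(16M)$. Then $(1-\mu)Z=\sup_{\boldsymbol f}\{(1-\mu)R-(1+\mu)\widehat R_D\}$. Let $\ell_i'$ be the losses on an independent sample. Jensen's inequality, symmetrization and Cauchy–Schwarz give
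$$\mathbb Ee^{\lambda n(1-\mu)Z}\le\mathbb E\exp\Big(\lambda\sup_{\boldsymbol f}\sum_i[\epsilon_i(\ell_i'-\ell_i)-\mu(\ell_i'+\ell_i)]\Big)\le\mathbb E\exp\Big(2\lambda\sup_{\boldsymbol f}\sum_i(\epsilon_i-\mu)\ell_i\Big).$$
Given the sample, apply (3) with $t=2\lambda(\ell_i)_i$ and $\beta_t=\lambda\mu\sum_i\ell_i$. Since $4\|t\|^2\le\lambda\mu\sum_i\ell_i$ and $\mu/2\ge\eta/6$, the last expectation is at most $e^{2\lambda n\Omega}$. Finally, $2\le3(1-\mu)$ and $\lambda(1-\mu)\ge\eta/(72M)$, and Jensen's inequality allows us to lower the exponent. ∎

**Lemma A.3.** *Let $X\sim\mathrm{Bin}(s,q)$ with $q\le1/2$, and let $\eta\in(0,1]$ satisfy $\eta^2sq\ge1$. Then $\mathbb P((1+\eta)X\le(1-\eta)sq)\ge e^{-36\eta^2sq}$.*

*Proof.* Klein & Young (2015) show that $\mathbb P(X\le(1-\theta)sq)\ge e^{-9\theta^2sq}$ when $\theta,q\in(0,1/2]$ and $\theta^2sq\ge3$. For $\eta\le1/4$, take $\theta=2\eta$. For $\eta>1/4$, use $\mathbb P(X=0)\ge e^{-2sq}$. ∎

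We use two further facts. Multinomial counts $X_a$ are negatively associated, so $\mathbb P(\forall a\in S:X_a>t)\le\prod_{a\in S}\mathbb P(X_a>t)$ (Joag-Dev & Proschan, 1983). A binomial variable with integer mean is at most its mean with probability at least $1/2$ (Kaas & Buhrman, 1980).

## A.3. Sharp Bounds for Smooth Base Losses

### A.3.1. Proof of Lemma 4.3

**Proof Sketch.** At each scale we minimize conditional variance plus entropy, which makes $W$ sub-Gaussian on every cell. The variance is measured in a norm that gives geometrically growing weight to directions in which $W$ has already fluctuated. Each fixed direction then has a bounded budget of fluctuation over all scales.

We work in the finite-dimensional span of the values of $W$, and project $u$ onto it. By homogeneity, assume $\|W\|\le1/2$ and take $\sigma_0=1$.

Start with the trivial partition $\mathcal A_0$ and the matrices $S_0=S_1=0$. Given $\mathcal A_h$ and $S_{h+1}$, let $\mathcal A_{h+1}$ minimize
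$$4^{h+1}\,\mathbb E\big\|W-\mathbb E[W\mid\mathcal A]\big\|^2_{I+S_{h+1}}+H(\mathcal A)\tag{4}$$
over the finitely many refinements $\mathcal A$ of $\mathcal A_h$. Then set
$$\xi_h=2^h(\mathbb E_{h+1}W-\mathbb E_hW),\qquad\Sigma_h=\mathbb E_h[\xi_h\xi_h^\top],\qquad S_{h+2}=2S_{h+1}+\Sigma_h.$$
The matrices $S_0,\dots,S_{h+2}$ are positive semidefinite and $\mathcal A_h$-measurable. They satisfy $S_{h+1}\succeq2S_h$ and $S_{h+2}\succeq\Sigma_h$. Put $K_h=(I+S_h)^{-1}$.

**Step 1: conditional tails.** Let $z$ be $\mathcal A_h$-measurable with $\|z\|_{K_h}\le1$, and let $Y=2^h\langle z,W-\mathbb E_hW\rangle$. We claim that
$$\mathbb P_h(Y>t)\le e^{1-t^2}\qquad(t>0).\tag{5}$$
For $h=0$ this follows from $|Y|\le1$. For $h\ge1$, fix a cell $F\in\mathcal A_h$ and suppose that $E=F\cap\{Y>t\}$ has conditional probability $\theta>0$. Splitting $F$ into $E$ and $F\setminus E$ raises the entropy by at most $\mathbb P(F)\,\theta\ln(e/\theta)$. It lowers the variance term in the objective defining $\mathcal A_h$ by at least
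$$\mathbb P(F)\,\theta\,4^h\big\|\mathbb E[W\mid E]-\mathbb E[W\mid F]\big\|^2_{I+S_h}\ge\mathbb P(F)\,\theta\,t^2.$$
Minimality gives $t^2\le\ln(e/\theta)$, which is (5).

Applying (5) to $\pm z$ and integrating gives $\mathbb E_he^{Y^2/2}\le1+2e<7$. Since $\langle z,\xi_h\rangle=\mathbb E_{h+1}Y$ and $2\ln7<4$, Jensen's inequality yields
$$\mathbb E_he^{\langle z,\xi_h\rangle^2/2}\le7,\qquad\Sigma_h\preceq4K_h\preceq4I.\tag{6}$$
Every point of a cell has conditional probability at least $2^{-n}$, so (5) also gives $\|W-\mathbb E_hW\|\le2^{-h}\sqrt{n+1}$. As $W$ takes finitely many values, it is $\mathcal A_h$-measurable for large $h$.

**Step 2: entropy.** Comparing $\mathcal A_{h+1}$ with $\mathcal A_h$ in (4) and using (6),
$$H(\mathcal A_{h+1})-H(\mathcal A_h)\le4\,\mathbb E\operatorname{tr}\big((I+S_{h+1})\Sigma_h\big)\le4\,\mathbb E\operatorname{tr}\Sigma_h+16\,\mathbb E\operatorname{tr}S_{h+1}.$$
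Let $v=\mathbb E\|W\|^2$. Orthogonality of martingale increments gives $\sum_h4^{-h}\mathbb E\operatorname{tr}\Sigma_h\le v$. Since $S_{h+1}=\sum_{l<h}2^{h-1-l}\Sigma_l$, we also have $\sum_h4^{-h}\mathbb E\operatorname{tr}S_{h+1}\le v/2$. Therefore
$$\sum_h4^{-h}H(\mathcal A_{h+1})=\frac43\sum_h4^{-h}\big(H(\mathcal A_{h+1})-H(\mathcal A_h)\big)\le16v.$$
This proves (a).

**Step 3: a budget for each direction.** Fix $u$ with $\|u\|\le1$. For integers $T\ge0$, define the $\mathcal A_h$-measurable quantities
$$K_{h,T}=(I+2^TS_{h+2})^{-1},\qquad d_{h,T}=u^\top(K_h-K_{h,T+1})u.$$
Inversion reverses the semidefinite order, so $I\succeq K_h\succeq K_{h,T}\succeq K_{h,T+1}\succeq K_{h+T+3}$. Hence $0\le d_{h,T}\le1$, and by telescoping,
$$\sum_hd_{h,T}\le T+3\quad\text{at every }\epsilon.\tag{7}$$

We split $u$ into $u'=K_{h,T}u$ and $u-u'$. Checking eigenvalues shows that every $S\succeq0$ satisfies
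$$S^2(I+S)^{-3}\preceq S(I+S)^{-2}\preceq2\big[(I+S)^{-1}-(I+2S)^{-1}\big].\tag{8}$$
Use $\Sigma_h\preceq S_{h+2}$, and (8) with $S=2^TS_{h+2}$, to get
$$\mathbb E_h\langle u',\xi_h\rangle^2\le2^{1-T}u^\top(K_{h,T}-K_{h,T+1})u\le2^{1-T}d_{h,T}.\tag{9}$$

Next write $u-u'=(I-K_h)u+(K_h-K_{h,T})u$. Inequality (8) with $S=S_h$, together with $(I+2S_h)^{-1}\succeq K_{h,T+1}$, gives $\|(I-K_h)u\|_{K_h}^2\le2d_{h,T}$. Since $0\preceq K_h-K_{h,T}\preceq I$ and $K_h\preceq I$, we also have
$$\|(K_h-K_{h,T})u\|^2_{K_h}\le u^\top(K_h-K_{h,T})u\le d_{h,T}.$$
Consequently,
$$\|u-u'\|^2_{K_h}\le6d_{h,T}.\tag{10}$$

**Step 4: the increments.** Let $Z_h=\langle u,\xi_h\rangle$. Taking $T=0$ in (9) and (10), and using (6), gives
$$\mathbb E_hZ_h^2\le52\,d_{h,0}.\tag{11}$$
For $T\ge1$, apply the exponential bound in (6) to $u-u'$ and Chebyshev's inequality to $u'$:
$$\mathbb P_h(Z_h^2>T)\le7e^{-T/(48d_{h,T})}+8\cdot2^{-T}d_{h,T}\le Cd_{h,T}\,e^{-T/96}.$$
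The last step uses $e^{-T/(48d)}\le e^{-T/96}e^{-1/(96d)}\le96d\,e^{-T/96}$ for $0<d\le1$. On a cell where $d_{h,T}=0$ we have $Z_h=0$, so the bound holds there too. It follows that
$$\mathbb E_he^{Z_h^2/200}-1\le\mathbb E_hZ_h^2+\sum_{T\ge1}e^{(T+1)/200}\,\mathbb P_h(Z_h^2>T)\le C\sum_{T\ge0}e^{-T/200}d_{h,T}=:\beta_h.$$
Each $\beta_h$ is $\mathcal A_h$-measurable, so $\prod_{l<h}e^{Z_l^2/200-\beta_l}$ is a supermartingale. By (7), $\sum_h\beta_h\le C$ at every $\epsilon$. Hence
$$\mathbb E\exp\Big(\frac1{200}\sum_hZ_h^2\Big)\le C.\tag{12}$$

**Step 5: the residuals.** Put $Y_h=2^h\langle u,W-\mathbb E_hW\rangle$ and $a_h=\mathbb E_hY_h^2$, so that $Q(u)=\sum_hY_h^2+\sum_ha_h$. Since $Y_h=\sum_{l\ge h}2^{h-l}Z_l$, Young's convolution inequality gives $\sum_{h\ge s}Y_h^2\le4\sum_{h\ge s}Z_h^2$ for every $s$. By (12), $\mathbb E\exp(\sum_hY_h^2/800)\le C$.

The same inequality, with (11) and (7), gives $\mathbb E_s\sum_{h\ge s}a_h\le4\cdot52\cdot3=624$. Conditioning successively from the last index, we obtain for every integer $q\ge1$
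$$\mathbb E\Big(\sum_ha_h\Big)^q\le q!\sum_{h_1\le\dots\le h_q}\mathbb E[a_{h_1}\cdots a_{h_q}]\le q!\,624^q.$$
Thus $\mathbb E\exp(\sum_ha_h/1248)\le2$. Cauchy–Schwarz now gives (b). ∎

### A.3.2. Proof of Lemma 4.4

Take the partitions of Lemma 4.3, and write $L=(L_i(W))_{i\le n}$.

**Step 1: chaining.** For an event $E$, put $\theta=\mathbb E[\epsilon\mid E]$. Jensen's inequality gives
$$e^{\|\theta\|^2}\le\mathbb E[e^{\langle\theta,\epsilon\rangle}\mid E]\le e^{\|\theta\|^2/2}/\mathbb P(E).$$
Averaging over cells, $\mathbb E\|\mathbb E_h\epsilon\|^2\le2H(\mathcal A_h)$. The vector $L$ is $\mathcal A_h$-measurable for large $h$. Therefore Cauchy–Schwarz and Lemma 4.3(a) give
$$\mathbb E\langle\epsilon,L\rangle=\sum_h\mathbb E\langle\mathbb E_{h+1}\epsilon,\ \mathbb E_{h+1}L-\mathbb E_hL\rangle\le\sqrt{32v}\,\Big(\sum_h\sigma_h^{-2}\sum_i\mathbb E\,\mathrm{Var}_hL_i\Big)^{1/2}.\tag{13}$$

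**Step 2: one direction serves all scales.** Let $J=J_i(W)$ attain the maximum that defines $L_i(W)$. Since $a^2-b^2\le2a(a-b)$, every vector $W'$ satisfies
$$L_i(W)-L_i(W')\le2\sqrt{L_i(W)}\,|\langle W-W',u_{iJ}\rangle|.$$
Let $W'$ be a conditionally independent copy of $W$ given $\mathcal A_h$. By symmetry, $\mathbb E\,\mathrm{Var}_hL_i=\mathbb E(L_i(W)-L_i(W'))_+^2$. For fixed $u$, the average of $\langle W-W',u\rangle^2$ over $W'$ is the numerator of the $h$-th term of $Q(u)$. The index $J$ depends on neither $W'$ nor $h$. Hence
$$\sum_h\sigma_h^{-2}\,\mathbb E\,\mathrm{Var}_hL_i\le4\,\mathbb E[L_iQ_i^*],\qquad Q_i^*=\max_{j\le m}Q(u_{ij}).$$

**Step 3: localization.** Let $t=C_0\ln(m/r)$. Since $0\le L_i\le1$, we have $L_iQ_i^*\le tL_i+(Q_i^*-t)_+$. Lemma 4.3(b) gives
$$\mathbb E(Q_i^*-t)_+\le C_0\sum_j\mathbb Ee^{(Q(u_{ij})-t)/C_0}\le C_0^2r.$$
Thus $\sum_i\mathbb E[L_iQ_i^*]\le Cnr\ln(em/r)$. Substituting into (13) completes the proof. ∎

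### A.3.3. Proof of Lemma 4.5

**Proof Sketch.** We write each metric as an average of losses of the form treated in Lemma 4.4. For Ranking loss, each term of the average involves only $O(c/k)$ labels.

**Step 1: the square root of the base loss.** Assumption 4.1 gives $0\le\ell_b(t-\ell_b'(t)/\gamma)\le\ell_b(t)-\ell_b'(t)^2/(2\gamma)$. Hence $\sqrt{\ell_b}$ is $\sqrt{\gamma/2}$-Lipschitz. Put $\rho=\sqrt{\gamma/(2M)}$ and
$$g(t)=\sqrt{\min\{\ell_b(t/\rho),M\}/M},$$
with the label as a second argument where needed. Then $g$ is $1$-Lipschitz with values in $[0,1]$. By Assumption 4.2, $\ell_b(t)=Mg(\rho t)^2$ at all arguments that occur.

**Step 2: representation.** We construct a finitely supported random variable $\omega$, independent of $\epsilon$, such that every $\boldsymbol f\in\mathcal F_p$ satisfies
$$\ell(\boldsymbol f(x_i),\boldsymbol y_i)=3M\,\mathbb E_\omega L_{i,\omega}(W_\omega),\qquad\mathbb E_\omega\|W_\omega\|^2\le6\rho^2V.\tag{14}$$
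Here $W_\omega$ is a linear function of the weights. The function $L_{i,\omega}$ does not depend on $\boldsymbol f$, and has the form in Lemma 4.4 with the value of $m$ from Section 3.2. In each case the norm bound follows from (2).

*Hamming loss.* Let $\omega$ be uniform on $[c]$ and $W_\omega=\rho Aw_\omega$. Use the vector $\phi_\omega(x_i)/A$ and the function $g(\cdot,y_{i\omega})/\sqrt3$.

*Subset loss.* No randomness is needed. Let $W=\rho A(w_1,\dots,w_c)$ in the direct sum of the feature spaces. Let $u_{ij}$ equal $\phi_j(x_i)/A$ in slot $j$ and zero elsewhere, and let $g_{ij}=g(\cdot,y_{ij})/\sqrt3$.

*Ranking loss.* Let $s=\lceil c/k\rceil\le3c/(2k)$. Let $\omega$ consist of two lists of $s$ labels, with all $2s$ entries independent and uniform. Let $W_\omega$ be $\sqrt2\rho A$ times the concatenation of the $2s$ corresponding weight vectors. Then $\mathbb E_\omega\|W_\omega\|^2\le4s\rho^2\bar B^2\le6\rho^2V$.

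For example $i$, let $j$ be the first relevant label in the first list, and $j'$ the first irrelevant label in the second list. Both exist with probability $\theta_i\ge(1-e^{-1})^2>1/3$. Given that they exist, $(j,j')$ is uniform on $Y_i^+\times Y_i^-$. In that case, use the vector with $\phi_j(x_i)/(\sqrt2A)$ and $-\phi_{j'}(x_i)/(\sqrt2A)$ in the two selected slots and zero elsewhere. Its norm is at most one, and its inner product with $W_\omega$ is $\rho(f_j(x_i)-f_{j'}(x_i))$. Use the function $g/\sqrt{3\theta_i}$. If $j$ or $j'$ does not exist, use the zero function. This gives (14).

**Step 3: averaging.** Apply (14) to $\boldsymbol f_\epsilon$. Put $v_\omega=\mathbb E_\epsilon\|W_\omega\|^2$ and $r_\omega=\frac1n\sum_i\mathbb E_\epsilon L_{i,\omega}(W_\omega)$. Then $\mathbb E_\omega v_\omega\le3\gamma V/M$ and $\mathbb E_\omega r_\omega\le r/(3M)$. By Lemma 4.4, the quantity to be bounded is at most
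$$\frac{CM}{\sqrt n}\,\mathbb E_\omega\sqrt{v_\omega\,r_\omega\ln(em/r_\omega)},$$
where terms with $r_\omega=0$ vanish. The function $t\ln(em/t)$ is concave and increasing on $[0,1]$, so Cauchy–Schwarz and Jensen's inequality finish the proof. ∎

### A.3.4. Proofs of Theorem 4.6 and Corollary 4.7

Let $a>0$, $t_0=(e+1/a)^{-1}\le a$ and $\kappa=\ln(m/t_0)\ge1$. The tangent line at $t_0$ gives $t\ln(em/t)\le t\kappa+t_0$. Hence, for $0\le t\le1$,
$$\sqrt{at\ln(em/t)}\le\sqrt{at\kappa}+a\le t+2a\kappa.\tag{15}$$

Let $C_2\ge1$ be the constant in Lemma 4.5. Put $\nu=\eta/6$ and $a=C_2^2\gamma V/(\nu^2Mn)$. For any map $\epsilon\mapsto\boldsymbol f_\epsilon$, set $t=\mathbb E_\epsilon\widehat R_D(\boldsymbol f_\epsilon)/M$. Lemma 4.5 and (15) give
$$\mathbb E_\epsilon\frac1n\sum_i(\epsilon_i-\nu)\,\ell(\boldsymbol f_\epsilon(x_i),\boldsymbol y_i)\le\nu M\Big(\sqrt{at\ln(em/t)}-t\Big)\le2\nu Ma\kappa.$$
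Taking the supremum over such maps, we see that Lemma A.2 applies with
$$\Omega=\frac{C\gamma V}{\eta n}\ln\Big(m\Big(e+\frac{\eta^2Mn}{\gamma V}\Big)\Big).\tag{16}$$
Markov's inequality gives $Z\le3\Omega+72M\ln(1/\delta)/(\eta n)$ with probability at least $1-\delta$. This proves Theorem 4.6.

Corollary 4.7 is trivial if $\eta_*>1$. Otherwise take $\eta=\eta_*$. We have $\eta_*\widehat R_D\le\eta_*M$, and $\ln(e+z)\le1+z$ gives $\Gamma(\eta_*)\le2M\eta_*$. ∎

## A.4. Matching Lower Bounds: Proof of Theorem 5.1

**Proof Sketch.** The norm constraint lets a predictor incur loss $M$ on about $\gamma V/M$ events of its choice, and zero loss elsewhere. We choose events that are underrepresented in the sample. Three distributions produce the three terms of $\Gamma$.

The upper bounds follow from Theorem 4.6 and Corollary 4.7. The function $\Delta^*$ is nonincreasing, and $\Gamma(C_1\eta_*)\ge M\eta_*/C_1$. It therefore suffices to prove the lower bound for $C_1\eta_*\le\eta\le1$.

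Replacing $M$ by $M/50$ shrinks the set of admissible losses and changes $\Gamma$ and $\eta_*$ only by constant factors. So we may assume $M\le\gamma\bar B^2/5$, or $M\le\gamma V/5$ when $p=2$.

**Step 1: the common construction.** Let $\tau=\pi\sqrt{M/(2\gamma)}$ and
$$\psi(t)=M\sin^2\Big(\frac{\pi}{2\tau}\min\{\max\{-t,0\},\tau\}\Big).$$
This smoothed ramp satisfies both assumptions, with $\psi(0)=0$ and $\psi(-\tau)=M$. We use the base loss $\psi(yt)$, or $\psi(t)$ for Ranking loss.

Arrange the labels in disjoint blocks:

- for Hamming loss, one block of size $c$;
- for Ranking loss, $\lfloor c/k\rfloor$ blocks of size $k$;
- for Subset loss, $c$ blocks of size one.

Each block owns a family of pairwise disjoint events, each of probability $q$, which we call regions. Take orthonormal vectors $e_E$ indexed by the regions. Set $\phi_j(x)=Ae_E$ if $x$ lies in a region $E$ owned by the block of $j$, and $\phi_j(x)=0$ otherwise.

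For Hamming and Subset loss, all labels are relevant. For Ranking loss, the regions of different blocks will be disjoint. There $Y^+$ is the block that owns the region containing $x$, or the first block if there is no such region.

Select some pairwise disjoint regions, and set $w_j=-(\tau/A)\sum e_E$, summing over the selected regions owned by the block of $j$. For each metric, the loss is then $M$ on the selected regions and $0$ elsewhere. The predictor lies in $\mathcal F_p$ under the following restrictions.

- For $p>2$, each block has at most $d=\lfloor\bar B^2/\tau^2\rfloor\ge1$ selected regions. Let $N$ be $d$ times the number of blocks.
- For $p=2$, at most $N=\lfloor V/\tau^2\rfloor\ge1$ regions are selected in total.

In both cases $MN\asymp\gamma V$. Put $T=\eta^2n/N$. The condition $\eta\ge C_1\eta_*$ gives $T\ge C_1^2\ln(em)/C$.

Call a region *light* if its sample count $X$ satisfies $(1+\eta)X\le(1-\eta)nq$. We select only light regions. Each of them contributes at least $\eta Mq$ to the gap $R-(1+\eta)\widehat R_D$.

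**Step 2: the logarithm of the sample size.** Let $\lambda=(\ln T)/72$ and $G=\lceil T/\lambda\rceil$. For $C_1$ large, $\lambda\ge2$ and $G\ge2\sqrt T$. Let $x$ be uniform on $NG$ points, each of which is a region. Divide the points into $N$ groups of size $G$. Assign $d$ groups to each block; for $p=2$, assign the groups arbitrarily.

Here $\eta^2nq=T/G\in[\lambda/2,\lambda]$. By Lemma A.3, each region is light with probability at least $T^{-1/2}$. By negative association, a group has no light region with probability at most $e^{-G/\sqrt T}\le1/4$. By Markov's inequality, with probability at least $1/2>\delta$, at least half of the groups have one. Selecting one light region from each such group gives
$$\Delta^*(\eta)\ge\frac N2\,\eta Mq\ge\frac{MN\ln T}{288\,\eta n}.\tag{17}$$

**Step 3: the term $\ln c$ for Subset loss.** Let $\lambda=(\ln c)/72$. If $\lambda<2$, this term is covered by (17), so assume $\lambda\ge2$. Put $s=\lfloor2\lambda/\eta^2\rfloor$, $q=s/(2n)$ and $N'=\lceil N/2\rceil$. Then $\eta^2nq\in[\lambda/2,\lambda]$, and $N's/n\le2\lambda/T\le1$ for $C_1$ large.

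Let $x=(\alpha,\beta)$. The group index $\alpha$ takes each value in $[N']$ with probability $s/n$, and is $0$ otherwise. The vector $\beta$ is independent of $\alpha$ and uniform on $\{0,1\}^c$. Label $j$ owns the regions $E_{a,j}=\{\alpha=a,\ \beta_j=1\}$ for $a\in[N']$.

Process the groups in order. In group $a$, select one light region $E_{a,j}$ whose label is still allowed another selection, if such a region exists. Fewer than $N/2$ regions have been selected before, so at least $c/2$ labels are allowed. Regions from different groups are disjoint.

Condition on the group indices of all sample points and on the vectors $\beta$ in earlier groups. Suppose group $a$ contains at most $s$ sample points, an event of probability at least $1/2$. Then the counts of the regions $E_{a,j}$ are independent and stochastically dominated by $\mathrm{Bin}(s,1/2)$, whose mean is $nq$. By Lemma A.3, each is light with probability at least $c^{-1/2}$.

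So group $a$ yields a selection with probability at least $\frac12(1-e^{-\sqrt c/2})\ge0.45$. The fraction of successful groups lies in $[0,1]$, and hence is at least $0.1$ with probability at least $0.35>\delta$. Therefore
$$\Delta^*(\eta)\ge0.1\,N'\eta Mq\ge\frac{MN\ln c}{C\eta n}.\tag{18}$$

**Step 4: the confidence term.** Let $\lambda=\ln(1/\delta)/72$. If $\lambda<1$, this term is covered by (17). Otherwise use a single region with $q=\lambda/(\eta^2n)$, which is at most $1/2$ because $\eta\ge\eta_*$. By Lemma A.3, it is light with probability at least $\sqrt\delta>\delta$. Hence
$$\Delta^*(\eta)\ge\frac{M\ln(1/\delta)}{72\,\eta n}.\tag{19}$$

Since $MN\asymp\gamma V$ and $\ln T\asymp\ln(e+\eta^2Mn/(\gamma V))$, the largest applicable bound among (17)–(19) is at least $\Gamma(\eta)/C$. ∎

## A.5. Faster Bounds for Macro-Averaged AUC: Proof of Theorem 6.1

Put
$$Z_j=\sup_{\boldsymbol f}\{R_j(\boldsymbol f)-(1+\eta)\widehat R_j(\boldsymbol f)\},\qquad\Omega_j=\frac{C\gamma B^2}{\eta n_j}\ln\Big(e+\frac{\eta^2Mn_j}{\gamma B^2}\Big),\qquad U_j=\frac{\eta n_j}{144M}(Z_j-\Omega_j).$$

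**Step 1: one label.** Let $\mathcal E_j$ be the event that label $j$ has at least $s_j=\lceil n_j/2\rceil$ relevant and $s_j$ irrelevant examples. By the Chernoff bound, it fails with probability at most $2e^{-n_j/8}$.

Condition on $(y_{ij})_{i\le n}$, and suppose that $\mathcal E_j$ holds. Following Hoeffding (1963), write $\widehat R_j$ as an average, over all choices of $s_j$ disjoint relevant–irrelevant pairs, of the empirical risk on those pairs. Each choice is an i.i.d. sample for a one-label problem with feature $\phi_j(x)-\phi_j(x')$, whose norm is at most $2A$.

Apply Lemma A.2 and (16) to each choice. The expression in (16) decreases with the sample size, and $s_j\ge n_j/2$. Jensen's inequality then shows that the conditional expectation of $e^{U_j}$ is at most $1$. Outside $\mathcal E_j$ we use $Z_j\le M$. Thus
$$\mathbb Ee^{U_j}\le1+2e^{-n_j/8+n_j/144}\le3.$$

**Step 2: averaging over labels.** The weights $n_*/(cn_j)$ sum to one, so convexity of the exponential gives
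$$\mathbb E\exp\Big(\frac{\eta n_*}{144M}\cdot\frac1c\sum_j(Z_j-\Omega_j)\Big)\le3.$$
The function $a\mapsto a\ln(e+1/a)$ is concave. Hence $\frac1c\sum_j\Omega_j$ is at most the expression defining $\Omega_j$ with $n_*$ in place of $n_j$. Markov's inequality completes the proof. ∎
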